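\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{One Peak or Two: A Short Proof for the Deconvolution of an Off-the-Grid Peak}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Koulouri, Heins and Burger on $\ell_1$-norm deconvolution. The theorem states that a Dirac peak between two points of a fine grid is reconstructed either at the nearer point or at both, and it locates the transition between the two cases. Instead of constructing and verifying a candidate solution for each case, we test the optimality condition of an arbitrary minimizer with the minimizer itself. The resulting inequality confines the support to the two adjacent grid points, and one exact formula then covers both cases. The argument also yields uniqueness, specifies how small the grid size has to be, and gives a description of the support in higher dimensions.
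\end{abstract}

\section{Introduction}

\subsection{Deconvolution of a single peak on a discrete grid}

Point sources in microscopy or astronomy are seen through a blurring kernel, and they are commonly reconstructed on a grid that does not contain their true locations. The basic instance is a single peak $\mu=\gamma\delta_\xi$, observed through a symmetric kernel $G$ as
\[
 f(x)=\gamma G(x-\xi).
\]
Given grid points $x_1<\dots<x_N$ and a parameter $\lambda>0$, the reconstruction $\mu^N=\sum_k c_k\delta_{x_k}$ is obtained from
\begin{equation}\label{eq:problem}
 \min_{c\in\R^N}\ J(c):=\frac12\|Ac-f\|^2+\lambda\|c\|_1,
 \qquad Ac=\sum_{k=1}^N c_k\,G(\cdot-x_k),
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\R)$. Two questions arise:
\begin{itemize}
 \item Which grid points carry nonzero coefficients?
 \item How do these coefficients depend on $\xi$?
\end{itemize}
Koulouri, Heins and Burger answer them in \cite[Theorem III.2]{KHB}. In a sufficiently short grid interval of length $h$, one peak is reconstructed if the distance from $\xi$ to the nearer endpoint is below $\lambda h/(2\gamma H(0))$, where $H=G*G$. Two peaks are reconstructed if the distance is above this value.

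\subsection{Related works}

The proof in \cite{KHB}, which continues an analysis begun in \cite{Heins}, makes one ansatz for each case. It expands the optimality condition for each ansatz, solves a nearly singular $2\times2$ system asymptotically, and uses further expansions near and far from $\xi$. Such a verification must cover all inactive grid points. For the one-peak ansatz it is written out at one of them, and for the two-peak ansatz the step near $\xi$ is only indicated.

Duval and Peyr\'e \cite{DP1} showed that, for small $\lambda$ and under a non-degenerate source condition, solutions on fine grids are supported on pairs of points next to the true peaks. They refined this in \cite{DP2} for peaks lying on the grid. Their results allow several peaks and noise, and rest on duality over Radon measures and the convergence of dual certificates. The idea of limiting the support by the local concavity of a certificate is taken from their work. Concavity is also observed in \cite[Section III-B]{KHB}, as an illustration of the theorem and as a formal argument in higher dimensions.

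Our inequality \eqref{eq:key} is an instance of the variational inequality for the LASSO residual, which is familiar from safe screening \cite{Liu}. Close relatives are the a-posteriori estimate in \cite[Section II-C]{KHB} and an estimate of Flinth, de Gournay and Weiss, who also deduce local concavity of the certificate from it \cite[Propositions 3.3 and 3.7]{FGW}. None of these results is assumed below.

\subsection{Contributions}

We give a complete proof in four short steps. It is simpler for the following reasons.
\begin{itemize}
 \item Only necessary optimality conditions are used. There is no ansatz to verify, and no continuum or dual problem is introduced.
 \item One inequality controls the signs, the location and the total mass of every minimizer. Concavity then follows because the reconstructed mass is smaller than the true one.
 \item The two cases come from one exact formula. The kernel is expanded only once, at the end, to locate the transition.
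\end{itemize}

\section{Deconvolution by convex optimization}

\subsection{The kernel}

Let $G\in L^2(\R)$ be real, symmetric and nonzero, and write $g_x=G(\cdot-x)$, so that
\[
 \langle g_x,g_y\rangle=H(x-y).
\]
If $H\in C^2(\R)$, then
\begin{equation}\label{eq:kernel}
 \lim_{|x|\to\infty}H(x)=0,\qquad \kappa:=-H''(0)>0,\qquad |H''|\le\kappa .
\end{equation}
These are standard properties of an autocorrelation. By Plancherel's theorem, $H(x)=\int\cos(\omega x)w(\omega)\,d\omega$ with $w=|\hat G|^2/(2\pi)\in L^1(\R)$, so the first is the Riemann--Lebesgue lemma. Fatou's lemma applied to $2(H(0)-H(x))/x^2$ gives $\int\omega^2w\,d\omega<\infty$. Hence $H''(x)=-\int\omega^2\cos(\omega x)w(\omega)\,d\omega$, which gives the other two.

\subsection{Optimality conditions}

The functional $J$ is continuous and coercive, so it has a minimizer. To any minimizer $c$ we associate the residual $r=f-Ac$ and the function
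\begin{equation}\label{eq:curve}
 p(x)=\langle r,g_x\rangle=\gamma H(x-\xi)-\sum_{k=1}^N c_kH(x-x_k).
\end{equation}
The optimality curve of \cite{KHB} is $p/\lambda-1$. Varying one coefficient at a time gives
\begin{equation}\label{eq:opt}
 |p(x_k)|\le\lambda\quad\text{for all }k,\qquad
 p(x_k)=\lambda\operatorname{sign}(c_k)\quad\text{if }c_k\ne0 .
\end{equation}

\section{Numerical solutions for an off-the-grid peak}

We take $\gamma>0$. A negative peak is handled by replacing $(f,c)$ with $(-f,-c)$.

\subsection{Single spatial dimension}

Let $K\in\{1,\dots,N-1\}$ and $h=x_{K+1}-x_K$. The spacing of the remaining grid points is arbitrary. We denote the relative position of the peak and its critical value by
\[
 t=\frac{\xi-x_K}{h},\qquad t_*=\frac{\lambda}{2\gamma H(0)},
\]
and we put
\[
 a=\frac{\gamma H(x_K-\xi)-\lambda}{H(0)},\qquad
 \rho=\frac{H(h)}{H(0)},\qquad
 \theta=\frac{H(x_K-\xi)-H(x_{K+1}-\xi)}{H(0)-H(h)},\qquad
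 T=a-\gamma\theta .
\]

\begin{thm}\label{th:main}
Suppose that $H\in C^3(\R)$ is nonnegative and has its unique maximum at zero, and that $0<\lambda<\gamma H(0)$. There are constants $h_0,C>0$, depending only on $H$ and $\lambda/\gamma$, with the following property.

If $h<h_0$, $\xi\in(x_K,x_K+\frac h2)$ and $\lambda<\gamma H(x_K-\xi)$, then \eqref{eq:problem} has exactly one solution. It is $\mu^N=c_K\delta_{x_K}+c_{K+1}\delta_{x_{K+1}}$ with
\begin{equation}\label{eq:solution}
 c_{K+1}=\frac{\max\{T,0\}}{1+\rho},\qquad c_K=a-\rho\,c_{K+1}>0,
\end{equation}
and
\begin{equation}\label{eq:threshold}
 \Big|\frac{T}{2\gamma}-(t-t_*)\Big|\le Ch .
\end{equation}
In particular, if $h$ is also so small that $Ch<|t-t_*|$, the following holds.
\begin{enumerate}
 \item[(i)] For $\xi\in\big(x_K,\,x_K+\frac{\lambda h}{2\gamma H(0)}\big)$, the solution is $\mu^N=a\delta_{x_K}$, and $a\in(0,\gamma)$.
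 \item[(ii)] For $\xi\in\big(x_K+\frac{\lambda h}{2\gamma H(0)},\,x_K+\frac h2\big)$, no multiple of $\delta_{x_K}$ is a solution, and both $c_K$ and $c_{K+1}$ are positive.
\end{enumerate}
\end{thm}

Appendix~\ref{app:main} contains the proof. Assertions (i) and (ii) are \cite[Theorem III.2]{KHB}, with the hypothesis that $h$ be sufficiently small made explicit. Section~\ref{sec:discussion} shows that this smallness has to depend on $t$ and on $\lambda/\gamma$. Formula \eqref{eq:solution} holds uniformly in $t$, so it also decides the positions arbitrarily close to $t_*$. The right half of the interval is covered by reflection.

\subsection{Higher spatial dimension}

The part of the proof that locates the support applies to any finite grid in $\R^d$. It gives a rigorous form of the convex hull property discussed in \cite[Section III-B2]{KHB}.

\begin{prop}\label{prop:nd}
Let $G\in L^2(\R^d)$ be real and symmetric, let $H=G*G\in C^2(\R^d)$ be nonnegative with its unique maximum at zero, and let $0<\lambda<\gamma H(0)$. Suppose that the distance from $\xi$ to the grid is sufficiently small in terms of $H$ and $\lambda/\gamma$. Then every solution of \eqref{eq:problem} is nonnegative, and any grid point in the convex hull of $\{\xi\}\cup\{x_k:c_k>0\}$ is a vertex of that hull.
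\end{prop}

The required changes are listed in Appendix~\ref{app:nd}.

\section{Discussion}\label{sec:discussion}

The two observations in this section concern the meaning of ``sufficiently small'' and are not used in the proofs. We take $\gamma=H(0)=1$ and $x_K=0$.

\subsection{Dependence on the position of the peak}

Suppose that $H\in C^4(\R)$, and put $m=H^{(4)}(0)$. Since $H''$ is minimal at zero, $m\ge0$. Inserting $1-H(x)=\frac\kappa2x^2-\frac m{24}x^4+o(x^4)$ into the definition of $T$ gives, uniformly in $t\in(0,\frac12)$,
\[
 T=2(t-t_*)-\beta(t)h^2+o(h^2),\qquad
 \beta(t)=\frac\kappa2t^2+\frac{m}{6\kappa}\,t(1-t)(1-2t)>0 .
\]
At $t=t_*+\frac14\beta(t_*)h^2$ we therefore have $T<0$ for all small $h$. By \eqref{eq:solution} the solution has one peak, although $t>t_*$. Thus, for every such kernel, including the Gaussian, assertion (ii) would be false with a bound on $h$ that is independent of $t$.

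Assertion (i) does hold with such a bound for these kernels. Indeed, for small $h$ we have $T<0$ on $(0,t_*/2]$ by \eqref{eq:threshold}, and on $[t_*/2,t_*]$ because $\beta$ has a positive minimum there.

\subsection{Dependence on the regularization parameter}

Take $H(x)=e^{-x^2/2}$ and the grid $\{-h,0,h\}$, and fix any $h>0$ and $\xi\in(0,h/2)$. Suppose that there are solutions supported in $\{0,h\}$ for a sequence $\lambda\to0$. Their coefficients are bounded, since $\|Ac\|\le2$ and $g_0,g_h$ are linearly independent. By \eqref{eq:opt}, a subsequential limit of the functions $p$ vanishes at all three grid points. After multiplication by $e^{x^2/2}$, this limit is a nontrivial linear combination of $1$, $e^{\xi x}$ and $e^{hx}$. By Rolle's theorem it has at most two real zeros, a contradiction. Hence $h_0$ cannot be chosen independently of $\lambda$.

\section{Conclusions}

The alternative between one and two reconstructed peaks has a simple cause. The set $\{p\ge\lambda\}$ is an interval that contains the true peak and has no grid point in its interior. Only the two neighbours of the peak can therefore be active, and the difference of their optimality conditions decides whether the second one is.

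\appendix

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Replacing $G$, $c$ and $\lambda$ by $G/\sqrt{H(0)}$, $c/\gamma$ and $\lambda/(\gamma H(0))$, and translating, we may assume that $\gamma=H(0)=1$ and $x_K=0$. Then $f=g_\xi$, every $g_x$ is a unit vector, $0<\lambda<1$ and $t_*=\lambda/2$. Let $c$ be any minimizer, and put
\[
 \varepsilon=\|f-g_0\|=\sqrt{2-2H(\xi)}\le\sqrt\kappa\,h .
\]

\emph{Step 1: One inequality.}
By \eqref{eq:opt},
\[
 \langle Ac,r\rangle=\sum_k c_k\,p(x_k)=\lambda\|c\|_1\ge\lambda\langle Ac,f\rangle .
\]
Put $e=r-\lambda f$, so that this reads $\langle Ac,e\rangle\ge0$. Since $Ac=(1-\lambda)f-e$ and $\langle f,e\rangle=p(\xi)-\lambda$, we obtain
\begin{equation}\label{eq:key}
 \|e\|^2\le(1-\lambda)\big(p(\xi)-\lambda\big).
\end{equation}
Moreover, $J(c)\le J(0)$ gives $\|r\|\le1$, so
\[
 p(\xi)-\lambda\le p(\xi)-p(0)=\langle r,f-g_0\rangle\le\varepsilon .
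\]
We conclude that
\begin{equation}\label{eq:three}
 p(\xi)\ge\lambda,\qquad
 |p(x)-\lambda H(x-\xi)|\le\sqrt\varepsilon\quad\text{for all }x,\qquad
 \|c\|_1\le1-\lambda+\frac\varepsilon\lambda .
\end{equation}
The first two statements follow from \eqref{eq:key}, because $p(x)-\lambda H(x-\xi)=\langle e,g_x\rangle$. The third follows from $\lambda\|c\|_1=\langle f-r,r\rangle=p(\xi)-\|r\|^2$ and $\|r\|\ge p(\xi)\ge\lambda$.

\emph{Step 2: The support.}
Choose $\delta>0$ such that $H''\le-(1-\frac\lambda2)\kappa$ on $[-\delta,\delta]$. Since $H$ has a unique maximum and vanishes at infinity, $M:=\sup_{|x|\ge\delta}H(x)<1$. Choose $h_0\le\delta$ so small that $h<h_0$ implies $\sqrt\varepsilon\le\frac\lambda2(1-M)$.

By \eqref{eq:three} and $H\ge0$, we have $p>-\lambda$ everywhere and $p<\lambda$ outside $I=[\xi-\delta,\xi+\delta]$. So by \eqref{eq:opt}, $c_k\ne0$ implies $c_k>0$, $p(x_k)=\lambda$ and $x_k\in I$. Also $\|c\|_1<1-\frac\lambda2$ by \eqref{eq:three}, so \eqref{eq:curve} and \eqref{eq:kernel} give
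\[
 p''\le-\Big(1-\frac\lambda2\Big)\kappa+\kappa\|c\|_1<0\qquad\text{on }I .
\]
Now let $c_k\ne0$. As $p(x_k)=\lambda$ and $p(\xi)\ge\lambda$, strict concavity gives $p>\lambda$ strictly between $x_k$ and $\xi$. By \eqref{eq:opt} no grid point lies there. Hence $k\in\{K,K+1\}$.

\emph{Step 3: The coefficients.}
We now have $p(0)=H(\xi)-c_K-\rho c_{K+1}$ and $p(h)=H(h-\xi)-\rho c_K-c_{K+1}$, and therefore
\begin{equation}\label{eq:difference}
 \frac{p(0)-p(h)}{1-\rho}=\theta-c_K+c_{K+1}.
\end{equation}
Here $\theta>0$, because $\xi<h-\xi$ and $H$ is strictly decreasing on $[0,\delta]$. If $c_K=0$, then \eqref{eq:difference} gives $p(h)<p(0)\le\lambda$. This forces $c_{K+1}=0$ and $p(0)=H(\xi)>\lambda$, a contradiction. Thus $c_K>0$ and $p(0)=\lambda$, that is, $c_K=a-\rho c_{K+1}$. Equation \eqref{eq:difference} becomes
\[
 \frac{\lambda-p(h)}{1-\rho}=(1+\rho)c_{K+1}-T .
\]
The left side is nonnegative, and it vanishes if $c_{K+1}>0$. So either $c_{K+1}=0$ and $T\le0$, or $(1+\rho)c_{K+1}=T>0$. This proves \eqref{eq:solution}. Since $c$ was an arbitrary minimizer, it also proves uniqueness.

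\emph{Step 4: The transition.}
On $[0,h]$ we have $1-H(x)=\frac\kappa2x^2+\mathcal O(h^3)$. Hence, uniformly in $t$,
\[
 a=1-\lambda+\mathcal O(h^2),\qquad
 \theta=(1-t)^2-t^2+\mathcal O(h),\qquad
 T=2t-\lambda+\mathcal O(h),
\]
which is \eqref{eq:threshold}. If $Ch<|t-t_*|$, then $T$ has the sign of $t-t_*$, and (i) and (ii) are read off from \eqref{eq:solution}. Finally, $a=H(\xi)-\lambda\in(0,1)$ by hypothesis.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nd}}\label{app:nd}

\begin{proof}
Normalize as above, with a grid point nearest to $\xi$ at the origin. Then $\varepsilon=\sqrt{2-2H(\xi)}$ tends to zero with $|\xi|$, and Step~1 is unchanged. The proof of \eqref{eq:kernel} shows that $H$ vanishes at infinity and that, for every unit vector $v$, $\kappa_v:=-\partial_v^2H(0)>0$ and $|\partial_v^2H|\le\kappa_v$. By compactness of the unit sphere there is one $\delta>0$ such that $\partial_v^2H(x)\le-(1-\frac\lambda2)\kappa_v$ for all $v$ and all $|x|\le\delta$.

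As in Step~2, the nonzero coefficients are positive, their grid points lie in the closed ball of radius $\delta$ around $\xi$, and $p$ is strictly concave on this ball. Since $p\ge\lambda$ at these points and at $\xi$, we have $p>\lambda$ at every point of their convex hull that is not a vertex. By \eqref{eq:opt}, such a point is not a grid point.
\end{proof}

\begin{thebibliography}{9}

\bibitem{DP1}
V.~Duval and G.~Peyr\'e.
Exact support recovery for sparse spikes deconvolution.
\emph{Foundations of Computational Mathematics}, 15:1315--1355, 2015. arXiv:1306.6909.

\bibitem{DP2}
V.~Duval and G.~Peyr\'e.
Sparse spikes deconvolution on thin grids.
arXiv:1503.08577, 2015.

\bibitem{FGW}
A.~Flinth, F.~de Gournay, and P.~Weiss.
On the linear convergence rates of exchange and continuous methods for total variation minimization.
arXiv:1906.09919, 2019.

\bibitem{Heins}
P.~Heins.
\emph{Reconstruction Using Local Sparsity: A Novel Regularization Technique and an Asymptotic Analysis of Spatial Sparsity Priors}.
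PhD thesis, University of M\"unster, 2014.

\bibitem{KHB}
A.~Koulouri, P.~Heins, and M.~Burger.
Adaptive superresolution in deconvolution of sparse peaks.
arXiv:2007.05636, 2020.

\bibitem{Liu}
J.~Liu, Z.~Zhao, J.~Wang, and J.~Ye.
Safe screening with variational inequalities and its application to LASSO.
arXiv:1307.7577, 2013.

\end{thebibliography}

\end{document}
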